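# Polynomial-Time Algorithm for Threshold Models of Ordinal Regression under Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Massart noise, each label is wrong with an unknown probability that may depend on the input and is at most $\eta<1/2$. For two classes, linear classifiers can be learned under this noise to error $\eta+\varepsilon$ in polynomial time, for every input distribution. We ask whether this remains true for $K$ classes, and answer the question for the two standard linear models. For the threshold model of ordinal regression, which cuts one linear score at $K-1$ thresholds, we give an algorithm that outputs a threshold model of error at most $\eta+\varepsilon$. It runs in polynomial time for every $\eta<1/2$ and needs no margin or distributional assumption. For the argmax model, in which the classes are unordered, we show that no polynomial statistical query algorithm reaches any constant accuracy, even if $\eta$ is an arbitrarily small constant and $K$ is polylogarithmic in the dimension. The algorithm also learns a neuron with any known monotone activation, such as the ReLU, to error $\eta+\varepsilon$.

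## 1 Introduction

*Ordinal regression* (*OR*) is classification in which the $K$ labels are ordered, as are product ratings, grades of a disease, and answers to a questionnaire. Its basic linear model is the *threshold model* (McCullagh, 1980; Crammer and Singer, 2001; Li and Lin, 2007), which computes one linear score and reports which of $K$ consecutive intervals contains it. For unordered labels, the corresponding model is the *argmax model*, which computes $K$ linear scores and reports the index of the largest.

In such data, some inputs are mislabeled more often than others, and the wrong label that is recorded also depends on the input. *Massart noise* (Sloan, 1988; Massart and Nédélec, 2006) allows both effects. It requires only that each label be correct with probability at least $1-\eta>1/2$.

Diakonikolas, Gouleakis, and Tzamos (2019) showed that halfspaces can be learned under Massart noise to error $\eta+\varepsilon$, in polynomial time and for every input distribution. They asked which other classes admit nontrivial algorithms in this model. Both multiclass models above reduce to halfspaces when $K=2$. To our knowledge, it has been open for each of them whether the guarantee extends to general $K$.

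In this study, we show that the two models behave differently.

- Threshold models can be learned to error $\eta+\varepsilon$ in time polynomial in the dimension, $K$, $1/\varepsilon$, and the bit length of the inputs. The output is itself a threshold model, and the sample size does not depend on the bit length (Theorem 2).
- Argmax models cannot be learned to any constant accuracy by a polynomial statistical query algorithm, for any constant $\eta>0$ (Theorem 3).

We call the algorithm the *partition-and-cut* (*PC*) *algorithm*. Its main new ingredient is a vector-valued cubic polynomial that treats the two thresholds around a predicted class together, using the fact that they are ordered.

Section 2 formulates the problem and recalls the Forster decomposition. Section 3 reviews existing results and explains why applying them threshold by threshold is not enough. Section 4 presents the PC algorithm and proves its guarantee, and Section 5 proves the lower bound for unordered classes. Section 6 concludes. Appendix A treats neurons with a monotone activation.

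## 2 Preparation

### 2.1 Formulation of Learning under Massart Noise

Write $[K]:=\{1,\ldots,K\}$ with $K\ge2$, and let $\mathbb 1(\cdot)$ be the indicator function. We observe independent copies $(x_1,y_1),\ldots,(x_n,y_n)$ of a pair $(X,Y)$. The input $X\in\mathbb Z^d$ has entries of absolute value at most $2^B$, which covers fixed-point data after scaling. Its distribution is otherwise arbitrary.

The pair satisfies the *$\eta$-Massart condition* for a classifier $f^*$ if

$$\Pr(Y=f^*(x)\mid X=x)\ge1-\eta\quad\text{for all }x\text{ in the support of }X. \tag{1}$$

Nothing is assumed about the wrong labels. They may even be real numbers outside $[K]$.

The *error* of a classifier $f$ is $\operatorname{err}(f):=\Pr(f(X)\ne Y)$. Given $\eta\in[0,1/2)$, $\varepsilon\in(0,1/2-\eta)$, and $\delta\in(0,1)$, the task is to find $f$ with $\operatorname{err}(f)\le\eta+\varepsilon$, with probability at least $1-\delta$.

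### 2.2 Formulation of Threshold Model

A threshold model is a classifier

$$f(x)=1+\sum_{k=1}^{K-1}\mathbb 1(\langle w,x\rangle\ge t_k),\qquad w\in\mathbb R^d,\quad t_1\le\cdots\le t_{K-1}. \tag{2}$$

We use a slightly more general form. A *threshold family* of dimension $D$ consists of maps $z_1,\ldots,z_{K-1}$ from inputs to nonzero vectors of $\mathbb Z^D$, with entries of absolute value at most $2^B$. Put $z_0(x):=e_D$ and $z_K(x):=-e_D$, where $e_j$ denotes a standard basis vector. For $\theta\in\Theta:=\{\theta\in\mathbb R^D:\theta_D=1\}$, define

$$f_\theta(x):=\min\{k\in[K]:\langle\theta,z_k(x)\rangle<0\}.$$

We call $\theta^*\in\Theta$ *ordered* if, on the support of $X$, the numbers $\langle\theta^*,z_k(x)\rangle$ are nonzero and satisfy

$$\langle\theta^*,z_1(x)\rangle\ge\cdots\ge\langle\theta^*,z_{K-1}(x)\rangle. \tag{3}$$

In that case, for every $k\in\{0,\ldots,K\}$, we have $f_{\theta^*}(x)>k$ if and only if $\langle\theta^*,z_k(x)\rangle>0$.

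Given a rational $\theta$ and an example $(x,y)$, with $k=f_\theta(x)$, our algorithm needs only $z_{k-1}(x)$, $z_k(x)$, $\mathbb 1(k=1)$, $\mathbb 1(k=K)$, and the sign of $y-k$. We assume that these are computable in time polynomial in $D$, $B$, and the bit length of $\theta$.

The model (2) is the case

$$D=d+K,\qquad\theta=(w,t,1),\qquad z_k(x)=(x,-e_k,0),$$

which uses the extended examples of Li and Lin (2007). Since the support of $X$ is finite, lowering all thresholds slightly removes ties without changing the classifier on that support. Every model (2) is therefore given by an ordered parameter. Conversely, every $f_\theta$ in this family has the form (2), with thresholds $\max_{j\le k}t_j$.

### 2.3 Forster Decomposition

We use the following result.

**Fact 1** (Diakonikolas, Kane, and Tzamos, 2021). *Given a nonempty finite list $(\phi_i)_{i\in R}$ of nonzero vectors in $\mathbb Z^P$, one can compute in polynomial time a subspace $V\ne\{0\}$ and an invertible linear map $A:V\to V$ with the following properties. The set $R_V:=\{i\in R:\phi_i\in V\}$ has at least $|R|\dim V/P$ elements, and*

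$$\frac1{|R_V|}\sum_{i\in R_V}\frac{\langle\lambda,A\phi_i\rangle^2}{\|A\phi_i\|_2^2}\ge\frac{\|\lambda\|_2^2}{2\dim V}\quad\text{for all }\lambda\in V.$$

For $i\in R_V$, define the *weight* $\omega_i:=1/\|A\phi_i\|_\infty$ and the *normalized vector* $u_i:=\omega_iA\phi_i\in[-1,1]^P$. For $i\in R\setminus R_V$, put $\omega_i:=0$ and $u_i:=0$. At least one weight is positive.

For a unit vector $\hat u$, we have $\langle\lambda,\hat u\rangle^2\le\|\lambda\|_2|\langle\lambda,\hat u\rangle|$. Together with $\|A\phi_i\|_\infty\le\|A\phi_i\|_2$, Fact 1 thus gives

$$\sum_{i\in R}|\langle\lambda,u_i\rangle|\ge\frac{|R|}{2P}\|\lambda\|_2\quad\text{for all }\lambda\in V. \tag{4}$$

## 3 Existing Algorithms and Lower Bounds

For $K=2$, the algorithm of Diakonikolas, Gouleakis, and Tzamos (2019) attains error $\eta+\varepsilon$. Chen et al. (2020) attained this error with a halfspace as the output, using separating hyperplanes obtained from reweighted data. Diakonikolas, Kane, and Tzamos (2021) used Fact 1 to make the sample size independent of $B$. The level $\eta$ is the appropriate target: Nasser and Tiegel (2022), sharpening Diakonikolas and Kane (2022), showed that polynomial statistical query algorithms cannot improve on it for halfspaces, even when the Bayes error is much smaller.

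A threshold model splits into the $K-1$ binary questions "is $Y>k$?", each of which is a halfspace problem with $\eta$-Massart noise. However, answering each of them with error $\eta$ does not solve our task. Suppose that $K=3$ and that the labels have frequencies $(\eta,1-2\eta,\eta)$. The constant classifier $2$ has error $\eta$ on both binary questions, but its error is $2\eta$. As $\eta$ approaches $1/2$, it misclassifies almost every example. The binary guarantees do not use the fact that upward and downward noise share one budget.

For real labels, Diakonikolas, Park, and Tzamos (2021) recover a ReLU under Massart noise, under anti-concentration conditions on the inputs. For argmax models, Diakonikolas, Ma, Ren, and Tzamos (2025) proved statistical query lower bounds under class-conditional noise. Their hard instances have a singular noise matrix. A noise matrix satisfying (1) is strictly diagonally dominant, and hence nonsingular, so those instances do not satisfy the Massart condition.

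## 4 Proposed Partition-and-Cut (PC) Algorithm

The PC algorithm runs the ellipsoid method on $\Theta$, using one sample throughout. If the current candidate $\theta$ has a large empirical error, the algorithm partitions the sample and finds a cell in which most labels lie strictly on one side of the prediction. A weighted sum of the points of that cell then separates $\theta$ from the target.

Fix an ordered $\theta^*$ such that (1) holds for $f^*=f_{\theta^*}$. For a candidate $\theta$, define

$$k_i:=f_\theta(x_i),\qquad s_i:=\operatorname{sign}(y_i-k_i),\qquad s_i^*:=\operatorname{sign}(f^*(x_i)-k_i).$$

The *observed side* $s_i$ and the *true side* $s_i^*$ take values in $\mathcal S:=\{-,0,+\}$. Let $q_i\in\mathbb R^{\mathcal S}$ be the law of $\operatorname{sign}(Y-k_i)$ given $X=x_i$, with $k_i$ held fixed. By (1),

$$q_i(s_i^*)\ge1-\eta. \tag{5}$$

We use three *feature types*:

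$$\phi_i^+:=z_{k_i}(x_i),\qquad\phi_i^-:=-z_{k_i-1}(x_i),\qquad\phi_i^{\rm cub}:=\xi_i^{\otimes3},$$

where $\xi_i:=(\phi_i^-,\phi_i^+,\mathbb 1(k_i=1),\mathbb 1(k_i=K))$. All these vectors are nonzero. When applying Fact 1, we append zeros so that they lie in $\mathbb Z^P$ with $P:=(2D+2)^3$. For $a\in\{-,+\}$, the definitions give

$$\langle\theta,\phi_i^a\rangle\le0,\qquad\text{and}\qquad\langle\theta^*,\phi_i^a\rangle>0\iff s_i^*=a. \tag{6}$$

The parameters of the algorithm are

$$\gamma:=\frac\varepsilon4,\qquad L:=\left\lceil\frac{72P^2}{\gamma}\right\rceil,\qquad\mu:=\frac{\gamma}{(L+1)^3},\qquad J:=\left\lceil\frac{L^2}{\mu}\right\rceil.$$

Algorithm 1 builds the partition by the squared-loss updates used in multicalibration (Hébert-Johnson et al., 2018). Splitting and merging cells to cope with label noise goes back to Kalai and Servedio (2005).

The algorithm keeps a forecast $\pi_i\in\{0,1/L,\ldots,1\}^{\mathcal S}$ for each $i\in[n]$. A *cell* is the set $R$ of all indices that have a given forecast, which we denote by $\pi_R$. The cell is *heavy* if $|R|\ge\mu n$. We write $p_R\in\mathbb R^{\mathcal S}$ for the empirical law of $(s_i)_{i\in R}$.

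For each heavy cell and each feature type, we apply Fact 1 to the features in that cell. The *tests* of $R$ are $R$ itself and, for each feature type, the sets

$$\{i\in R:u_{ij}\ge\tau\},\qquad\{i\in R:-u_{ij}\ge\tau\}\qquad(j\in[P],\ 0<\tau\le1).$$

A cell has $O(Pn)$ distinct tests.

> **Algorithm 1: Partition of the sample**
>
> **Input:** The sample and a candidate $\theta$.
>
> 1. Set $\pi_i\leftarrow(0,0,0)$ for all $i\in[n]$.
> 2. Look for a heavy cell $R$, a test $T$ of $R$, and a side $a\in\mathcal S$ such that $E:=\sum_{i\in T}\{\mathbb 1(s_i=a)-\pi_R(a)\}$ satisfies $|E|\ge|R|/L$.
> 3. If they exist, add $\operatorname{sign}(E)/L$ to $\pi_i(a)$ for all $i\in T$ and return to Line 2.
>
> **Output:** The heavy cells, with their weights for the three feature types.

> **Algorithm 2: PC algorithm**
>
> **Input:** The sample, $\eta$, and $\varepsilon$.
>
> Run the central-cut ellipsoid method on $\Theta$, and treat each query point $\theta$ as follows.
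>
> 1. If the empirical error of $f_\theta$ is at most $\eta+2\gamma$, stop.
> 2. Run Algorithm 1, and choose a heavy cell $R$ and a side $a\in\{-,+\}$ with $p_R(a)>1/2$.
> 3. Set $v\leftarrow\sum_{i\in R}\omega_i\phi_i^a$, using the weights of $R$ for the feature type $a$.
> 4. Return the halfspace $\{\theta'\in\Theta:\langle\theta'-\theta,v\rangle\ge0\}$ to the ellipsoid method.
>
> **Output:** The classifier $f_\theta$ at which Line 1 stops.

We must show that the cell in Line 2 exists and that the cut in Line 4 is valid. The first claim rests on the following lemma. Its arguments $\alpha$ and $\beta$ will be the target's signed margins at the lower and upper thresholds of the predicted class.

**Lemma 1.** *Let $p$ be a probability vector on $\mathcal S$ with $\max_ap(a)\le1-\eta-\gamma$. There is a homogeneous cubic polynomial map $g:\mathbb R^2\to\mathbb R^{\mathcal S}$ with the following property. Let $\alpha\ge\beta$ be nonzero, and define*

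$$s^*:=\begin{cases}-&\text{if }\alpha<0,\\ 0&\text{if }\alpha>0>\beta,\\ +&\text{if }\beta>0.\end{cases}$$

*Then every probability vector $q$ with $q(s^*)\ge1-\eta$ satisfies*

$$\langle g(\alpha,\beta),q-p\rangle\ge\gamma\|g(\alpha,\beta)\|_\infty>0.$$

*Proof of Lemma 1.* We first move $p$ to a nearby vector whose coordinates are all below $1/2$. If a coordinate of $p$ exceeds $1/2$, transfer the excess to another coordinate. This gives a probability vector $p'$ with all coordinates at most $1/2$ and $\|p-p'\|_1\le1-2\eta-2\gamma$. Let

$$r:=(1-\gamma/2)\,p'+(\gamma/2)\,(1/3,1/3,1/3).$$

Then $\|p-r\|_1\le1-2\eta-\gamma$, and the numbers $\rho_a:=1-2r(a)$ are positive with sum $1$.

For distinct $a,b\in\mathcal S$, let $c$ be the remaining side, and define $G^{ab}\in\mathbb R^{\mathcal S}$ by

$$G^{ab}(a):=\rho_c(\rho_a+\rho_b),\qquad G^{ab}(b):=-\rho_c(\rho_a+\rho_b),\qquad G^{ab}(c):=\rho_c(\rho_a-\rho_b).$$

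These vectors have three properties.

1. We have $\langle G^{ab},r\rangle=0$, because $r(a)-r(b)=(\rho_b-\rho_a)/2$ and $r(c)=(\rho_a+\rho_b)/2$.
2. The vector $G^{ab}$ belongs to $\mathcal K_a:=\{g:g(a)=\|g\|_\infty>0\}$. This set is closed under linear combinations whose coefficients are nonnegative and not all zero.
3. We have $G^{ba}=-G^{ab}$ and $G^{ab}+G^{bc}+G^{ca}=0$. Indeed, coordinate $a$ of the sum equals $\rho_c(\rho_a+\rho_b)+\rho_a(\rho_b-\rho_c)-\rho_b(\rho_c+\rho_a)=0$, and the other coordinates vanish by cyclic symmetry.

Define

$$g(\alpha,\beta):=\alpha\beta\,(\alpha G^{+0}+\beta G^{0-}).$$

By Property 3, this can be written as

$$g(\alpha,\beta)=|\alpha\beta|\times\begin{cases}|\alpha|G^{-+}+(\alpha-\beta)G^{-0}&\text{if }0>\alpha\ge\beta,\\ \alpha G^{0+}+|\beta|G^{0-}&\text{if }\alpha>0>\beta,\\ (\alpha-\beta)G^{+0}+\beta G^{+-}&\text{if }\alpha\ge\beta>0.\end{cases}$$

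Since $\alpha\ge\beta$, Property 2 shows that $g=g(\alpha,\beta)$ belongs to $\mathcal K_{s^*}$ in every case. Hence $g\ne0$ and

$$\langle g,q\rangle\ge\{2q(s^*)-1\}\|g\|_\infty\ge(1-2\eta)\|g\|_\infty.$$

Property 1 gives $\langle g,p\rangle=\langle g,p-r\rangle\le(1-2\eta-\gamma)\|g\|_\infty$. Subtracting proves the lemma. ∎

The next lemma shows that no such correlation survives in the cells produced by Algorithm 1. Put $H:=18(L+1)^3(n+1)^{4P^2}$, and choose $n$ so that

$$6(nK+1)^D(H+1)^{J+1}e^{-2n\mu^2/L^2}\le\frac\delta2,\qquad4(2nK+1)^De^{-n\varepsilon^2/32}\le\frac\delta2. \tag{7}$$

Taking logarithms shows that $n=\operatorname{poly}(D,\log K,1/\varepsilon,\log(1/\delta))$ suffices.

**Lemma 2.** *Algorithm 1 stops after at most $J$ updates. Under (7), there is an event $\mathcal E$ of probability at least $1-\delta/2$ on which the following holds simultaneously for all $\theta\in\Theta$, all output cells $R$, all three feature types $\phi$, and all linear maps $W:\mathbb R^P\to\mathbb R^{\mathcal S}$:*

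$$\left|\sum_{i\in R}\omega_i\langle W\phi_i,q_i-p_R\rangle\right|\le\frac\gamma2\sum_{i\in R}\omega_i\|W\phi_i\|_\infty. \tag{8}$$

*Proof of Lemma 2.* *Termination.* An update keeps the forecasts in the grid, since $E>0$ forces $\pi_R(a)<1$ and $E<0$ forces $\pi_R(a)>0$. The nonnegative potential

$$\sum_{i\in[n]}\sum_{a\in\mathcal S}\{\mathbb 1(s_i=a)-\pi_i(a)\}^2$$

starts at $n$. Each update decreases it by $2|E|/L-|T|/L^2\ge|R|/L^2\ge\mu n/L^2$. There are thus at most $J$ updates.

*Counting the possible tests.* Condition on $x_1,\ldots,x_n$. By Sauer's lemma, closed homogeneous halfspaces in $\mathbb R^m$ select at most $(N+1)^m$ subsets of any list of $N$ points. In particular, the vector $(k_i)_{i\in[n]}$ takes at most $(nK+1)^D$ values as $\theta$ varies. Fix one of these values, which fixes all the features.

Each test is the intersection of a cell with a set $\{i:\phi_i\in C\}$, where $C$ is either $\mathbb R^P$ or a cone of the form

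$$C=\{\phi\in V:\sigma(A\phi)_j\ge\tau|(A\phi)_l|\text{ for all }l\in[P]\},\qquad\sigma\in\{-1,1\}.$$

Such a cone is an intersection of at most $4P$ closed homogeneous halfspaces. Over the three feature types, there are therefore at most $3(n+1)^{4P^2}$ sets $\{i:\phi_i\in C\}$.

An update is specified by one of these sets, a grid point, a side, and a sign, which leaves at most $H$ choices. A test at termination is specified by at most $J$ updates, followed by one more grid point and one more such set. It therefore belongs to a family of at most $(H+1)^{J+1}$ subsets of $[n]$, and this family does not depend on the labels.

Given the inputs, the labels are independent. Hoeffding's inequality, a union bound, and (7) show that, with probability at least $1-\delta/2$,

$$\left|\sum_{i\in T}\{\mathbb 1(s_i=a)-q_i(a)\}\right|\le\frac{\mu n}{L} \tag{9}$$

for all vectors $(k_i)$, all $T$ in the corresponding family, and all $a\in\mathcal S$. Let $\mathcal E$ be this event.

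*Proof of (8).* Let $R$ be an output cell and $T$ one of its tests. The stopping rule, applied to the test $R$ itself, gives $|p_R(a)-\pi_R(a)|\le1/L$. Combining this with the stopping rule for $T$, with (9), and with $\mu n\le|R|$, we obtain

$$\left|\sum_{i\in T}\{q_i(a)-p_R(a)\}\right|\le\frac{3|R|}L.$$

Every $u\in[-1,1]$ equals $\int_0^1\{\mathbb 1(u\ge\tau)-\mathbb 1(-u\ge\tau)\}\,d\tau$. Integrating over the tests yields

$$\left|\sum_{i\in R}u_{ij}\{q_i(a)-p_R(a)\}\right|\le\frac{6|R|}L\quad\text{for all }j\in[P],\ a\in\mathcal S.$$

Since $A$ is invertible on $V$, there are vectors $\lambda_a\in V$ such that $\omega_i(W\phi_i)(a)=\langle\lambda_a,u_i\rangle$ for all $i\in R$. Put $\Lambda:=\max_a\|\lambda_a\|_2$. The left-hand side of (8) is at most

$$\frac{6|R|}L\sum_{a\in\mathcal S}\|\lambda_a\|_1\le\frac{18P\Lambda|R|}L\le\frac{\gamma\Lambda|R|}{4P}.$$

By (4), the right-hand side of (8) is at least $\gamma\Lambda|R|/(4P)$. ∎

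Let $\mathcal C$ be the set of all $\theta'\in\Theta$ for which $\langle\theta',z_k(x_i)\rangle$ has the same strict sign as $\langle\theta^*,z_k(x_i)\rangle$, for every $i$ and $k$. This convex set contains $\theta^*$. The two lemmas imply that the cuts of Algorithm 2 never remove any part of it.

**Theorem 1.** *Suppose that $\mathcal E$ holds and that the empirical error of $f_\theta$ exceeds $\eta+2\gamma$. Then Line 2 of Algorithm 2 finds a cell and a side. Whichever it chooses, the vector in Line 3 satisfies*

$$\langle\theta,v\rangle\le0<\langle\theta',v\rangle\quad\text{for all }\theta'\in\mathcal C.$$

*Proof of Theorem 1.* We first show that every output cell satisfies

$$\max_{a\in\mathcal S}p_R(a)>1-\eta-\gamma. \tag{10}$$

Let $M:=\max_{i,k}|\langle\theta^*,z_k(x_i)\rangle|$, and define

$$\alpha_i:=\langle\theta^*,z_{k_i-1}(x_i)\rangle+M\,\mathbb 1(k_i=1),\qquad\beta_i:=\langle\theta^*,z_{k_i}(x_i)\rangle-M\,\mathbb 1(k_i=K).$$

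These numbers are nonzero. We have $\alpha_i\ge\beta_i$, by (3) when $1<k_i<K$ and by the choice of $M$ otherwise. The side that Lemma 1 associates with $(\alpha_i,\beta_i)$ is $s_i^*$.

Suppose that (10) fails for a cell $R$, and take the cubic map $g$ of Lemma 1 for $p=p_R$. The numbers $\alpha_i$ and $\beta_i$ are linear forms in $\xi_i$ whose coefficients do not depend on $i$. Hence a single linear map $W$ satisfies $g(\alpha_i,\beta_i)=W\phi_i^{\rm cub}$ for all $i$. Lemma 1 and (5) give

$$\sum_{i\in R}\omega_i\langle W\phi_i^{\rm cub},q_i-p_R\rangle\ge\gamma\sum_{i\in R}\omega_i\|W\phi_i^{\rm cub}\|_\infty>0.$$

This contradicts (8), and so (10) holds.

The cells that are not heavy contain at most $(L+1)^3\mu n=\gamma n$ indices in total. If every heavy cell had $p_R(0)>1-\eta-\gamma$, the empirical error would be at most $\eta+2\gamma$. By (10), some heavy cell therefore has $p_R(a)>1-\eta-\gamma>1/2$ for a side $a\in\{-,+\}$. Thus Line 2 succeeds.

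Now let $(R,a)$ be any choice made in Line 2. By (6), $\langle\theta,v\rangle\le0$. Fix $\theta'\in\mathcal C$ and put $h_i:=\omega_i\langle\theta',\phi_i^a\rangle$, so that

$$\langle\theta',v\rangle=\sum_{i\in R}h_i,\qquad\sum_{i\in R}|h_i|>0.$$

By (5) and (6), $h_i>0$ implies $q_i(a)\ge1-\eta$, and $h_i<0$ implies $q_i(a)\le\eta$. Consequently,

$$h_i\{q_i(a)-1/2\}\ge(1/2-\eta)|h_i|.$$

Apply (8) to the map whose coordinate $a$ is $\phi\mapsto\langle\theta',\phi\rangle$ and whose other coordinates vanish. We obtain

$$\begin{aligned}\left\{p_R(a)-\frac12\right\}\langle\theta',v\rangle&=\sum_{i\in R}h_i\left\{q_i(a)-\frac12\right\}-\sum_{i\in R}h_i\{q_i(a)-p_R(a)\}\\&\ge\left(\frac12-\eta-\frac\gamma2\right)\sum_{i\in R}|h_i|>0.\end{aligned}$$

Since $p_R(a)>1/2$, it follows that $\langle\theta',v\rangle>0$. ∎

The guarantee for the whole algorithm now follows from the ellipsoid method.

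**Theorem 2.** *Consider any threshold family and any distribution satisfying the $\eta$-Massart condition for $f_{\theta^*}$, where $\theta^*$ is ordered and $\eta+\varepsilon<1/2$. Given*

$$n=\operatorname{poly}(D,\log K,1/\varepsilon,\log(1/\delta))$$

*examples, Algorithm 2 outputs in time $\operatorname{poly}(n,B)$ a classifier $f_\theta$ with $\operatorname{err}(f_\theta)\le\eta+\varepsilon$, with probability at least $1-\delta$. In particular, for the model (2), it uses $\operatorname{poly}(d,K,1/\varepsilon,\log(1/\delta))$ examples and outputs a model of the form (2).*

*Proof of Theorem 2.* Choose $n$ as in (7). We first find a ball inside $\mathcal C$. Let $\sigma_{ik}\in\{-1,1\}$ be the sign of $\langle\theta^*,z_k(x_i)\rangle$. A positive multiple of $\theta^*$ solves the system

$$\sigma_{ik}\langle\vartheta,z_k(x_i)\rangle\ge1\qquad(i\in[n],\ 0\le k\le K),$$

which includes the inequality $\vartheta_D\ge1$. The coefficients are integers of absolute value at most $2^B$. By Cramer's rule, the system has a solution whose entries have absolute value at most $Q:=D!\,2^{BD}$.

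Dividing this solution by its last coordinate gives a point of $\Theta$ whose entries have absolute value at most $Q$ and whose signed margins are all at least $1/Q$. Hence $\mathcal C$ contains the ball in $\Theta$ of radius $1/(2^{B+1}DQ)$ around this point.

The central-cut ellipsoid method has the following guarantee (Grötschel, Lovász, and Schrijver, 1988, Section 3.2). Suppose that a ball of radius $2^{-B'}$ lies within distance $2^{B'}$ of the origin of $\mathbb R^{D-1}$, and that every cut retains this ball. Then the method receives at most $\operatorname{poly}(D,B')$ cuts, and its query points have $\operatorname{poly}(D,B')$ bits.

On $\mathcal E$, Theorem 1 supplies such a cut whenever Line 1 does not stop. Algorithm 2 therefore stops after $\operatorname{poly}(D,B)$ queries. Each query takes time $\operatorname{poly}(n,B)$, by Fact 1 and Lemma 2. Outside $\mathcal E$, the algorithm may simply abort if a step fails or the number of queries exceeds this bound.

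It remains to pass from the empirical error to the true error. The functions $(x,y)\mapsto\mathbb 1(f_\theta(x)\ne y)$ produce at most $(2nK+1)^D$ patterns on $2n$ examples. By the inequality of Vapnik and Chervonenkis (1971), all their empirical means are within $\varepsilon/2$ of their expectations, except with probability

$$4(2nK+1)^De^{-n\varepsilon^2/32}\le\delta/2.$$

With probability at least $1-\delta$, the output therefore has error at most $\eta+2\gamma+\varepsilon/2=\eta+\varepsilon$. ∎

Theorem 2 also recovers the target when the probability of a wrong label equals $\eta$ at every input, however the wrong label depends on the input. In that case the Bayes error is $\eta$, and every classifier satisfies

$$\operatorname{err}(f)\ge\eta+(1-2\eta)\Pr(f(X)\ne f^*(X)).$$

The output of the PC algorithm then disagrees with $f^*$ with probability at most $\varepsilon/(1-2\eta)$.

## 5 Lower Bound for Unordered Classes

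We now show that the analogue of Theorem 2 for argmax models,

$$f^*(x)=\operatorname*{arg\,max}_{k\in[K]}\langle w_k,x\rangle,$$

fails for *statistical query* (*SQ*) algorithms (Kearns, 1998). An SQ algorithm accesses the data by submitting functions $\psi(x,y)\in[-1,1]$. For each, it receives a number within a given *tolerance* of $\mathbb E[\psi(X,Y)]$.

The construction uses distributions with matching low-order moments and a lift to polynomial features, as in Daniely (2016) and Diakonikolas and Kane (2022). It hides the relevant coordinates in the manner of the pattern matrices of Sherstov (2011).

**Theorem 3.** *Fix $\eta\in(0,1/2)$, $\kappa\in(0,1)$, and $C\ge1$. For infinitely many $d$, there is $K\le(\ln d)^2+2$ with the following property. Take any randomized SQ algorithm that makes at most $d^C$ queries of tolerance $d^{-C}$. Then there are a distribution on $\{-1,1\}^d\times[K]$ satisfying the $\eta$-Massart condition for an argmax model, and a valid SQ oracle for it, such that the output has error greater than $1-\kappa$ with probability at least $2/3$.*

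*Proof of Theorem 3.* Put $\zeta:=\eta\kappa/6$. For an integer $\ell$, let

$$\Gamma:=\sqrt{2\ell/\zeta},\qquad\Delta:=\lceil4\Gamma+2\rceil.$$

Since $\Delta=O(\sqrt\ell)$, we can fix $\ell$ so that $\ell/4>4C\Delta+1$. Let $N$ be a large integer, and put $m:=\lceil(\ln N)^2\rceil$ and $K:=m+1$. We name the classes $0,1,\ldots,m$.

*Two distributions on one block.* On $\{-1,1\}^\ell$, write $\chi_S(u):=\prod_{j\in S}u_j$ and $\chi:=\chi_{[\ell]}$. Densities and Fourier coefficients are taken with respect to the uniform distribution. Split the set $\{\chi=-1\}$ into

$$F:=\Big\{\chi=-1,\ \Big|\sum_ju_j\Big|\le\Gamma\Big\},\qquad F':=\Big\{\chi=-1,\ \Big|\sum_ju_j\Big|>\Gamma\Big\}.$$

Membership in $F$ depends only on $\sum_ju_j$. With $t$ ranging over the values of this sum on $F$, define

$$\Pi(u):=-\prod_t\Big\{\Big(\sum_ju_j-t\Big)^2-\frac12\Big\}.$$

This polynomial has degree at most $\Delta$. It is positive on $F$ and negative elsewhere on the cube.

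Let $\nu(u):=2\,\mathbb 1(u\in F')$. Chebyshev's inequality shows that its uniform mean is at most $\zeta$. Its low-degree part $\nu^<:=\sum_{|S|<\ell/2}\hat\nu(S)\chi_S$ therefore satisfies $|\nu^<|\le2^\ell$. Define

$$\varphi_1:=1-\chi,\qquad\varphi_0:=(1+\chi)(1-2^{-\ell}\nu^<)+2^{-\ell}\nu.$$

Both functions are nonnegative, and

$$\varphi_0-1=\chi+2^{-\ell}(\nu-\nu^<)-2^{-\ell}\chi\nu^<.$$

Thus $\varphi_0$ and $\varphi_1$ are probability densities whose Fourier coefficients vanish for $0<|S|<\ell/2$.

We have $\varphi_0=0$ on $F$. Outside $F$, we have $\varphi_1=\varrho\varphi_0$, where $\varrho(u):=2^\ell\,\mathbb 1(u\in F')$. The mean of $\varrho$ under $\varphi_0$ equals the uniform mean of $\nu$, and so is at most $\zeta$.

*A distribution satisfying the Massart condition.* Draw $Y$ with $\Pr(Y=0)=\kappa/2$ and with the other $m$ classes equally likely. Given $Y$, draw independent blocks $u^{(1)},\ldots,u^{(m)}$, where $u^{(j)}$ has density $\varphi_1$ if $j=Y$ and density $\varphi_0$ otherwise. Let $f^*$ select the largest of the scores $0,\Pi(u^{(1)}),\ldots,\Pi(u^{(m)})$.

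If a block $u^{(j)}$ lies in $F$, then $Y=j$ and no other block lies in $F$. In this case $f^*=Y$.

If no block lies in $F$, then $f^*=0$. Put $\bar\varrho:=m^{-1}\sum_j\varrho(u^{(j)})$. Bayes' rule gives

$$\frac{\Pr(Y\ne0\mid u^{(1)},\ldots,u^{(m)})}{\Pr(Y=0\mid u^{(1)},\ldots,u^{(m)})}=\frac{1-\kappa/2}{\kappa/2}\,\bar\varrho.$$

When $\bar\varrho\le3\zeta$, this ratio is at most $\eta$, and hence so is the probability of a wrong label.

For large $N$, we have $\mathbb E[\bar\varrho\mid Y]\le\zeta+2^\ell/m\le2\zeta$. Hoeffding's inequality yields

$$\Pr(\bar\varrho>3\zeta)\le\exp(-2m\zeta^24^{-\ell})=N^{-\omega(1)}.$$

On the event $\bar\varrho>3\zeta$, replace the label by the value of $f^*$. The corrected distribution satisfies (1) everywhere on its support. Its total variation distance from the original distribution is $N^{-\omega(1)}$.

*Hiding the blocks.* For each $j\in[m]$, choose a secret $I_j\in[N]^\ell$, which marks one entry in each row of an $\ell\times N$ matrix. Place $u^{(j)}$ in the marked entries, and fill the other entries with independent uniform signs. Let $X$ list all multilinear monomials of degree at most $\Delta$ in the entries of these $m$ matrices. For large $N$, its dimension satisfies $N\le d\le N^{2\Delta}$, and so $K\le(\ln d)^2+2$.

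The scores are linear in $X$. For every $I=(I_1,\ldots,I_m)$, the corrected law $\mathcal D_I$ of $(X,Y)$ therefore satisfies (1) for an argmax model. Let $\mathcal D_0$ be the law in which all the matrices are uniform and $Y$ is independent of them, with its original class probabilities.

*Indistinguishability.* For every query $\psi$ and uniformly random $I$, we claim that

$$\mathbb E_I\big|\mathbb E_{\mathcal D_I}[\psi]-\mathbb E_{\mathcal D_0}[\psi]\big|\le m2^\ell N^{-\ell/4}+N^{-\omega(1)}. \tag{11}$$

The last term accounts for the label correction. For the uncorrected distribution, condition on $Y$ and replace the matrices by uniform ones, one at a time. The change at step $j$ has absolute value at most

$$\sum_{|S|\ge\ell/2}\big|\widehat{\psi_j}(I_j(S))\big|.$$

Here $\psi_j$ is the function of matrix $j$ obtained by averaging $\psi$ over the other matrices, and $I_j(S)$ is the set of marked entries in the rows of $S$. The function $\psi_j$ is bounded by $1$ and does not depend on $I_j$, while $I_j(S)$ is uniform over $N^{|S|}$ distinct sets. Parseval's identity and the Cauchy–Schwarz inequality bound the expectation of each summand by $N^{-|S|/2}\le N^{-\ell/4}$. Summing over $S$ and $j$ proves (11).

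Consider the oracle for $\mathcal D_I$ that answers with the expectation under $\mathcal D_0$ whenever this answer is valid, and with the true expectation otherwise. Fix the random choices of the algorithm, and run it with the exact answers for $\mathcal D_0$. This run has at most $d^C$ queries and an output $f$, none of which depends on $I$.

Apply (11) and Markov's inequality to these queries and to the function $\mathbb 1(f(x)=y)$. All their expectations under $\mathcal D_I$ are within $d^{-C}$ of those under $\mathcal D_0$, except with probability at most

$$(d^C+1)\,d^C\,\big(m2^\ell N^{-\ell/4}+N^{-\omega(1)}\big)=o(1)$$

over $I$. Outside this exceptional event, the algorithm also outputs $f$ on $\mathcal D_I$, and the accuracy of $f$ is at most $\max(\kappa/2,1/m)+d^{-C}<\kappa$. Averaging over the random choices of the algorithm gives a fixed $I$ with the stated property. ∎

In this construction, each of the classes $1,\ldots,m$ is a halfspace of vanishing probability, so a binary learner can meet the guarantee $\eta+\varepsilon$ by ignoring it. Together, however, these classes carry most of the mass. A threshold model cannot hide its mass in this way, because all the classes above a given class form a single halfspace, and so do all the classes below it.

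## 6 Conclusion

We showed that threshold models with any number of classes can be learned under Massart noise to error $\eta+\varepsilon$ in polynomial time, with a threshold model as the output (Theorem 2). We also showed that polynomial SQ algorithms cannot attain any constant accuracy for argmax models under the same noise (Theorem 3).

These results have two limitations. The polynomial in Theorem 2 has a large degree, so the PC algorithm is not intended as a practical procedure. Theorem 3 applies to SQ algorithms and uses a slowly growing number of classes, which leaves open the case of argmax models with a fixed $K\ge3$.

## Appendix A: Application to Neurons with a Monotone Activation

For a given dimension $D$, the bounds in Theorem 2 depend on $K$ only through $\log K$. If the thresholds are known, the number of classes can therefore be exponentially large. This covers a single neuron in fixed-point arithmetic, including the ReLU $\sigma(t)=\max(t,0)$, without the distributional conditions mentioned in Section 3.

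**Corollary 1.** *Let $\sigma:\mathbb Z\to\mathbb Q$ be a known nondecreasing function that is computable in polynomial time. Suppose that $X,w^*\in\mathbb Z^d$ have entries of absolute value at most $2^B$, that $Y$ is rational with $\operatorname{poly}(d,B)$ bits, and that*

$$\Pr\big(Y=\sigma(\langle w^*,x\rangle)\mid X=x\big)\ge1-\eta$$

*on the support of $X$. If $\eta+\varepsilon<1/2$, one can find in time $\operatorname{poly}(d,B,1/\varepsilon,\log(1/\delta))$ a vector $w$ such that, with probability at least $1-\delta$,*

$$\Pr\big(\sigma(\operatorname{rd}(\langle w,X\rangle))\ne Y\big)\le\eta+\varepsilon.$$

*Here $\operatorname{rd}$ rounds to the nearest integer in $[-d4^B,d4^B]$, with ties rounded upward.*

*Proof of Corollary 1.* We may assume that $\sigma$ is not constant on the integers in $[-d4^B,d4^B]$. Let $t_1<\cdots<t_{K-1}$ be the half-integers $t$ in this interval for which $\sigma(t-1/2)<\sigma(t+1/2)$. Then $\log K=O(B+\log d)$.

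Define $z_k(x):=(2x,-2t_k)$, so that $D=d+1$ and all entries have $O(B+\log d)$ bits. The parameter $(w^*,1)$ is ordered, since $\langle w^*,x\rangle$ is an integer.

Relabel by an increasing bijection of $\mathbb R$ that sends the $K$ values of $\sigma$ on the interval to $1,\ldots,K$. Under this relabeling, $f_{(w,1)}(x)$ corresponds to $\sigma(\operatorname{rd}(\langle w,x\rangle))$.

The algorithm never needs to compute the relabeling. It obtains the sign of $y-k$ by comparing the original label with the predicted value of $\sigma$. By bisection, it finds the two thresholds adjacent to that value and determines whether the value is the smallest or the largest. The computability assumption of Section 2.2 thus holds, and Theorem 2 applies. ∎
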